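# The Price of Decoupling Regularization and Privacy in Convex ERM

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Banerjee (2026) split the ridge parameter of private empirical risk minimization (ERM) into a statistical penalty $\alpha$ and a curvature floor $c$. The aim is to keep the minimizer unchanged on datasets of curvature at least $c$, while adding noise as if the penalty were $\alpha+c$. We ask how much ridge a floor can replace. For convex losses, we show that the optimal global sensitivity is, up to absolute constants,
$$\frac{L}{n\big(\alpha+c/\log(2+\min\{n,\kappa\})\big)},\qquad \kappa=\frac{HR}{L}.$$
Here $L$ and $H$ bound the differences between gradients and between Hessians of two records, and $R$ bounds the parameter. The upper bound replaces the factor $1+\kappa$ of Wang and Banerjee by a logarithm. The lower bound, our main result, shows that no estimator removes this logarithm. Its hard instances have very high dimension. In dimension $p$, we show that the price of decoupling is also $O(\log 2p)$.

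## 1. Introduction

Ridge regularization makes a minimizer stable enough to release under differential privacy (DP), but it also introduces bias. When the observed loss is already strongly convex, one would like its own curvature to supply the stability. We determine how far this is possible.

**Sensitivity and output perturbation.** Let $d(Z,Z')$ be the Hamming distance between datasets of $n$ records. The global sensitivity of an estimator is
$$\Delta(\tilde\theta)=\sup_{d(Z,Z')=1}\|\tilde\theta(Z)-\tilde\theta(Z')\|.$$
For fixed $(\varepsilon,\delta)$, the least $\sigma$ for which $\tilde\theta(Z)+\mathcal N(0,\sigma^2I)$ is $(\varepsilon,\delta)$-DP is proportional to $\Delta(\tilde\theta)$ (Balle & Wang, 2018).

**Ridge-regularized ERM and the good event.** Let $\Theta\subset\mathbb R^p$ be compact, convex, not a singleton, and contained in a ball of radius $R$. The losses $f(\cdot;z)$ are convex and $C^2$. For all $\theta\in\Theta$ and all records $z,z'$,
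$$\|\nabla f(\theta;z)-\nabla f(\theta;z')\|\le L,\qquad \|\nabla^2 f(\theta;z)-\nabla^2 f(\theta;z')\|_{\rm op}\le H,$$
where $L,H>0$. Given $\alpha\ge0$, let $\hat\theta(Z)$ minimize
$$F_Z(\theta)=\frac1n\sum_{i=1}^n f(\theta;z_i)+\frac\alpha2\|\theta\|^2$$
over $\Theta$. Let $\operatorname{curv}(Z)$ be the strong convexity modulus of $\frac1n\sum_i f(\cdot;z_i)$ on $\Theta$. For $c>0$, put
$$\mathcal G_c=\{Z:\operatorname{curv}(Z)\ge c\},\qquad \eta=\frac{L}{n(\alpha+c)},\qquad \kappa=\frac{HR}L,\qquad N=\min\{n,\kappa\}.$$
We assume $\mathcal G_c\neq\emptyset$. For least squares on a ball, $\mathcal G_c$ is the minimum-eigenvalue event of Wang and Banerjee.

**The price of decoupling.** Call an estimator *decoupled* if it is defined on all datasets and equals $\hat\theta$ on $\mathcal G_c$. On that event $\hat\theta$ is $\eta$-Lipschitz, so $\eta$ is the sensitivity available when the data are promised to be good. We call $\Delta(\tilde\theta)/\eta$ the *price* of the estimator.

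Raising the penalty by $(c-\operatorname{curv}(Z))_+$ has price at most $1+\kappa$, by the proof of Theorem 5.1 of Wang and Banerjee. We ask whether some other estimator has constant price.

**Our contributions.**

- No estimator does. For $\alpha=0$, there are smooth convex Lipschitz losses on which every decoupled estimator has price $\Omega(\log N)$. This persists when an error of $N^{1/5}\eta$ is allowed on $\mathcal G_c$.
- A recentered curvature floor has price $O(\log(2+N))$. A second estimator has price $O(\log 2p)$.
- Over problems of arbitrary dimension, the bounds match for all $\alpha,c,n,\kappa$. In the worst case, a floor $c$ gives the stability of a ridge penalty of order $c/\log(2+N)$.

### 1.1. Related Work

Output perturbation for ERM goes back to Chaudhuri et al. (2011). For general losses, Wang and Banerjee (2026) replace $\operatorname{curv}(Z)$ by the average of the records' smallest Hessian eigenvalues. That average is zero for linear and logistic regression with $p\ge2$, so we use the curvature of the whole empirical risk, as their ridge estimator does. Wang (2018) and Asi et al. (2025) release a private curvature estimate first and let the noise depend on it. Feldman et al. (2020) and Asi et al. (2021) localize through several noisy releases. None of these works determines the optimal global sensitivity.

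A decoupled estimator is a Lipschitz extension of $\hat\theta|_{\mathcal G_c}$. Raskhodnikova and Smith (2015) studied vector-valued extensions in DP. They recorded the general factor $\sqrt p$ and proved a constant lower bound for graph statistics. Unbounded lower bounds are known for specially constructed maps into Hilbert space (Johnson & Lindenstrauss, 1984; Naor & Peres, 2011). We know of none for minimizers of convex empirical risks.

That stability deteriorates linearly along nonexpansive iterations is due to Hardt et al. (2016), and Wu et al. (2017) used it for output perturbation. It already gives approximate agreement at logarithmic price, so our first upper bound is the easier half of the result.

The lower bound borrows three tools. Its last step is the Markov type argument of Ball (1992), as used by Linial et al. (2002) for girth and by Naor and Peres (2011) for non-extendability. Our graph cover uses truncated Fox derivatives and is motivated by the covers of Arzhantseva et al. (2012) and Otto (2012). Building convex functions from martingale inequalities follows Pisier (1975) and Burkholder (1984).

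**Roadmap.** Section 2 treats one dimension. Section 3 gives the estimators, Section 4 the lower bound, and Section 5 its limitations. Proofs are in Appendix A.

## 2. An Appetizer: Decoupling Is Free in the Univariate Case

Suppose $F$ is $\mu$-strongly convex, and $\theta,\theta'$ minimize the differentiable functions $F,F'$ over $\Theta$. The two optimality conditions give
$$\mu\|\theta-\theta'\|\le\|\nabla F(\theta')-\nabla F'(\theta')\|.\tag{1}$$
Thus $\hat\theta$ is $\eta$-Lipschitz on $\mathcal G_c$. When $p=1$, McShane's extension
$$\tilde\theta(Z)=\inf_{Z'\in\mathcal G_c}\{\hat\theta(Z')+\eta\, d(Z,Z')\}$$
is decoupled and has price at most one.

This is optimal. Take $f(\theta;z)=\frac c2\theta^2+z\theta$, with $z=\pm L/2$ and $\Theta=[-L/c,L/c]$. Every dataset is good, and $\Delta(\hat\theta)=\eta$.

Extending each coordinate separately gives price $\sqrt p$ in general. We now improve both this bound and $1+\kappa$.

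## 3. Decoupled Estimators with Logarithmic Price

### 3.1. A Recentered Curvature Floor

The factor $\kappa$ arises because a data-dependent penalty pulls toward a point at distance up to $R$. We first move its center close to the solution. Write $\Pi_r$ for projection onto the ball of radius $r$ about zero, and
$$\operatorname{prox}_Z(v)=\arg\min_{\theta\in\Theta}\Big\{F_Z(\theta)+\frac{\alpha+c}2\|\theta-v\|^2\Big\}.$$

---
**Algorithm 1** Recentered floor

**Require:** Data $Z$, and $\theta_0=\hat\theta(Z_0)$ for a fixed, data-independent $Z_0\in\mathcal G_c$.

1. Set $T=\lceil\log_2(2+2N)\rceil$ and $r=\max\{\eta,L/H\}$.
2. Compute $\theta_t=\operatorname{prox}_Z(\theta_{t-1})$ for $t=1,\dots,T$.
3. Let $\bar\theta$ minimize $F_Z(\theta)+\frac12(c-\operatorname{curv}(Z))_+\|\theta-\theta_T\|^2$ over $\Theta$.
4. Return $\theta_T+\Pi_r(\bar\theta-\theta_T)$.

---

**Theorem 3.1.** *Algorithm 1 is decoupled and has sensitivity at most $(3T+2)\eta$.*

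### 3.2. A Bound in Terms of the Dimension

**Theorem 3.2.** *Every problem in dimension $p$ has a decoupled estimator with sensitivity at most $(\lceil\frac12\log_2p\rceil+40)\eta$.*

This estimator smooths the proximal map at a scale set by the distance to $\mathcal G_c$. We do not claim that either estimator is efficiently computable in general.

## 4. The Optimal Exchange Rate Between $\alpha$ and $c$

**Theorem 4.1.** *There are absolute constants $k_0,C_1$ with the following property. Let $k\ge k_0$ be an integer, $Q=4^k$, $n\ge Q^{65}$ and $0\le\alpha\le1/k$. There is a finite family of smooth, convex, $L$-Lipschitz losses on a polytope, with $c=1$, $L=C_1n$ and $\kappa\le Q^{18}$, such that every estimator satisfying*
$$\|\tilde\theta(Z)-\hat\theta(Z)\|\le Q^{13.5}\qquad\text{for all }Z\in\mathcal G_1$$
*has sensitivity at least $k/10$.*

Here $\eta\le C_1$, so the price is at least a constant times $k$.

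Let $\Delta^*$ be the supremum, over all problems with given $n,\alpha,c,L$ and with $HR/L\le\kappa$, of the infimal sensitivity of a decoupled estimator.

**Theorem 4.2.** *Up to absolute constant factors,*
$$\Delta^*\asymp\frac{L}{n\big(\alpha+c/\log(2+N)\big)}.$$
*If $\alpha=0$ and $N$ exceeds an absolute constant, the lower bound also holds for estimators that are only within $N^{1/5}\eta$ of $\hat\theta$ on $\mathcal G_c$.*

For $\alpha=0$, dropping the promise of good curvature therefore multiplies the worst-case DP variance of Gaussian output perturbation by $\Theta(\log^2(2+N))$.

**Idea of the construction.** We attach datasets to the vertices $g$ of a finite graph that is locally a tree. A step in the graph changes two records. A few further changes make the dataset good, with minimizer near a prescribed point $x(g)$. In $t$ steps of a random walk, $x(g)$ moves about $k\sqrt t$. An estimator of sensitivity $\Delta$ moves only $O(\Delta\sqrt t)$.

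The work lies in realizing $x$ by convex losses. Individual records supply curvature in directions that move mass along a few paths of the tree. Directions spread over many paths get their curvature from a term shared by all records. We define that term by a martingale control problem.

## 5. Limitations and Open Questions

The dimension in Theorem 4.1 is doubly exponential in a power of $Q$. Theorem 3.2 shows that dimension polynomial in $Q$ is necessary. We do not know whether it suffices, or whether the logarithm is needed for generalized linear models.

The lower bound concerns global sensitivity and the event $\mathcal G_c$. It says nothing about data-dependent noise or the smaller record-wise event. Our upper bounds require convex losses, whereas Wang and Banerjee also allow nonconvex ones.

## Impact Statement

This work is theoretical. Its practical message is that noise for a curvature floor cannot, in general, be calibrated as though the floor were a ridge penalty.

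# A. Proofs of the main theorems

## A.1. Proof of Theorem 3.1

The map $\operatorname{prox}_Z$ is nonexpansive. For $Z\in\mathcal G_c$, it is $\frac12$-Lipschitz and fixes $\hat\theta(Z)$. By (1),
$$\sup_v\|\operatorname{prox}_Z(v)-\operatorname{prox}_{Z'}(v)\|\le\eta\,d(Z,Z').\tag{2}$$

**Agreement.** For $Z\in\mathcal G_c$, we have $\bar\theta=\hat\theta(Z)$ and $\|\theta_T-\bar\theta\|\le2^{-T}\min\{2R,n\eta\}\le r$. The output is therefore $\hat\theta(Z)$.

**Sensitivity.** Let $Z,Z'$ be neighbors. By (2), $\|\theta_T-\theta_T'\|\le T\eta$. If $r=\eta$, the outputs differ by at most $(T+2)\eta$.

Suppose $r=L/H$. Put $u=\bar\theta-\theta_T$ and $u'=\bar\theta'-\theta_T'$, labeled so that $\|u'\|\le\|u\|$. The objectives in line 3 are $(\alpha+c)$-strongly convex. Their added penalty coefficients lie in $[0,c]$ and differ by at most $H/n$. So (1) gives
$$\|u-u'\|\le(2T+1)\eta+\eta\|u'\|/r.$$
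We also have $\|\Pi_ru-\Pi_ru'\|\le\min\{1,r/\|u'\|\}\|u-u'\|$. Indeed, if $s=\|u'\|>r$, then $\Pi_r=(r/s)\Pi_s$ on both vectors. The projected vectors thus differ by at most $(2T+2)\eta$. ∎

## A.2. Proof of Theorem 3.2

Let $d=d(Z,\mathcal G_c)$, let $Z^*$ be a nearest good dataset, and put $\theta^*=\hat\theta(Z^*)$. For an integer $s\ge0$ with $d\le2^{s+1}$, set $\sigma=2^{s+3}\eta$ and consider
$$v\mapsto\mathbb E\operatorname{prox}_Z(v+\sigma\zeta),\qquad\zeta\sim\mathcal N(0,I_p).$$
Gaussian smoothing turns a map bounded by $\eta d$ into an $(\eta d/\sigma)$-Lipschitz map. Applying this to $\operatorname{prox}_Z-\operatorname{prox}_{Z^*}$ shows that the displayed map is $\frac34$-Lipschitz.

By (2), its fixed point $\xi$ moves by at most $4\eta$ between neighbors that both have $d\le2^{s+1}$. Moreover,
$$\|\xi-\theta^*\|\le\tfrac12(\|\xi-\theta^*\|+\sigma\sqrt p)+\eta d,$$
so $\|\xi-\theta^*\|\le\sigma\sqrt p+2\eta d$.

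Obtain $\theta^{(s)}(Z)$ by applying $\operatorname{prox}_Z$ to $\xi$ a total of $T=\lceil\frac12\log_2p\rceil$ times. Each application halves the distance to $\theta^*$ and adds at most $\eta d$. Hence $\theta^{(s)}$ has sensitivity at most $(T+4)\eta$ on its domain, and
$$\|\theta^{(s)}-\theta^*\|\le\sigma+2\eta d\le12\cdot2^s\eta.$$

Return $\hat\theta(Z)$ if $d=0$. If $2^s\le d\le2^{s+1}$, return
$$(2-2^{-s}d)\,\theta^{(s)}+(2^{-s}d-1)\,\theta^{(s+1)}.$$
These formulas agree at powers of two. Two neighbors with positive $d$ lie in a common dyadic interval, so their outputs differ by at most $(T+4)\eta+36\eta$. If exactly one neighbor is good, use it as $Z^*$ for the other to get $12\eta$. If both are good, the difference is at most $\eta$. ∎

## A.3. Proof of Theorem 4.1

Throughout, $k$ is large and $C$ denotes absolute constants. Set
$$m_0=Q^{35},\quad m_j=4^{-j}Q^{29}\ (1\le j\le k),\quad \lambda=Q^{-32},\quad\tau=Q^{-2},\quad\Lambda=Q^3,\quad D=Q^{13}.$$

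### Step 1: A colored graph

**Lemma A.1.** *There is a finite connected 3-regular graph $B=(V,E)$ of girth at least $4m_0$, with a coloring $\operatorname{col}:E\to\mathbb Z_{m_0}$, such that every cycle has at least $m_0/16$ colors and at least $9/10$ of the vertices $b$ satisfy the following.*

*(a) For $0\le j\le k$, every path from $b$ of length $\ell\le2^{-12}m_j$ has at least $\ell/2$ residues modulo $m_j$ that occur exactly once among its colors.*

*(b) For every subtree containing $b$ with $t$ edges, and every $X:\mathbb Z_{m_1}\to\tau\mathbb Z\cap[0,k]$ for which $2^X$ has average at most $3$, the sum of $X(\operatorname{col}(e)\bmod m_1)$ over the subtree is at most $6t+6km_1$.*

*Proof.* By Erdős and Sachs (1963), for each $\gamma\ge3$ there is a 3-regular graph of girth at least $\gamma$ with at most $4^\gamma$ vertices. Take a component for $\gamma=4m_0$, and color its edges independently and uniformly. The probability that some path with $\gamma-1$ edges has at most $m_0/16$ colors is at most $4^\gamma2^\gamma2^{m_0}16^{1-\gamma}=o(1)$.

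Fix $b$. On a path violating (a), more than $\ell/4$ edges repeat an earlier residue. This has probability at most $2^\ell(\ell/m_j)^{\ell/4}$. There are at most $2^{\ell+1}$ paths, and summing over $\ell\le2^{-12}m_j$ gives $O(m_j^{-1/4})$. The sum over $j$ is $o(1)$.

For (b), there are at most $8^{t+1}$ subtrees and at most $(k/\tau+1)^{m_1}\le2^{5km_1}$ functions. Each pair fails with probability at most $3^t2^{-6t-6km_1}$. The total is $o(1)$. Markov's inequality for the fraction of failing vertices completes the proof. ∎

Call the vertices satisfying (a) and (b) *regular*.

### Step 2: A finite cover

Identify subsets of $E$ with vectors in $\mathbb F_2^E$, and let $\partial$ be the boundary map modulo 2. Choose an endpoint $e^\circ$ of each edge.

The *signature* of a walk is a pair $(u,M)$. The vector $u$ is the set of edges crossed an odd number of times. The row $M_e\in\mathbb F_2^E$ is the sum, over crossings of $e$, of the running value of $u$ at the $e^\circ$ end of that crossing.

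Concatenation of walks corresponds to the group law
$$(u,M)(u',M')=\big(u+u',\ (M_e+M'_e+u'_eu)_{e\in E}\big).\tag{3}$$
Crossing an edge and immediately returning has trivial signature. For a walk from $b$ to $b'$,
$$\partial u=b+b',\qquad\partial M_e=u_e(b+e^\circ),\qquad M_{ef}+M_{fe}=u_eu_f\quad(e\ne f).\tag{4}$$
The last identity holds because $M_{ef}$ counts pairs in which a crossing of $f$ precedes a crossing of $e$.

A *state* is the endpoint and signature of a walk from a fixed vertex. The states form a finite connected covering graph $\Omega$ of $B$. A state is regular if its endpoint is, so at least $9/10$ of states are regular. The quotient $g^{-1}g'$ of two signatures is the signature of a walk between the two endpoints.

Write $g\sim_e g'$ if $g^{-1}g'$ has $u_e=0$ and $M_e=0$. By (3), this is an equivalence relation, and
$$g'\sim_eg''\ \Longrightarrow\ g^{-1}g'\text{ and }g^{-1}g''\text{ have the same }u_e\text{ and }M_e.\tag{5}$$
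Let $[g]_e$ denote the class of $g$. Put
$$[g]_K=\bigcap_{e\in K}[g]_e,\qquad S(g,g')=\{e:g\not\sim_eg'\}.$$
If $g'$ is reached from $g$ along a path in $B$, then $S(g,g')$ is the edge set of that path.

**Lemma A.2.** *Let $(u,M)=g^{-1}g'$.*

*(i) If $f\in M_e$, then $[g]_f\cap[g']_e=\emptyset$.*

*(ii) If $S(g,g')$ contains no cycle, then $g'$ is reached from $g$ along a path with edge set $S(g,g')$.*

*Proof.* Suppose $g''\in[g]_f\cap[g']_e$, and write $(u'',M'')=g^{-1}g''$. Then $u''_f=0$ and $M''_f=0$. So $M''_{ef}=0$, by (4) if $e\neq f$ and directly otherwise. By (5), $M_{ef}=0$. This proves (i).

By (i), every row $M_e$ lies in $S(g,g')$, and so does $u$. A subset of a forest is determined by its boundary. So (4) shows that $u$ is a path and that $(u,M)$ is its signature. ∎

### Step 3: The parameter space

Let $E_i$ be the set of edges of color $i$. Let $K\subseteq E$ contain each edge independently with probability $\lambda$. Using orthonormal vectors $\mathbf e$, define
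$$w_0(g)=\sum_{i\in\mathbb Z_{m_0}}\mathbf e_{(i,[g]_{E_i})},\qquad h(g)=\sum_{K\subseteq E}\sqrt{\Pr(K)/\lambda}\;\mathbf e_{(K,[g]_K)}.$$
For $1\le j\le k$, define $w_j(g)\in\{\pm1\}^{m_j}$ from the signature $(u,M)$ of $g$ by
$$w_{j,i}(g)=(-1)^{\#\{e\in u\,:\,\operatorname{col}(e)\equiv i\ (\mathrm{mod}\ m_j)\}}.$$
In the orthogonal sum $\mathbb R^p$ of these spaces, put
$$x=\big(w_0,\ h,\ (jw_j/\sqrt k)_{j=1}^k\big),\qquad a=\big(w_0,\ 0,\ (w_j/\sqrt k)_{j=1}^k\big),\qquad\Theta=\operatorname{conv}x(\Omega).$$
Then $\|x(g)\|,\|a(g)\|\le R:=2\sqrt{m_0}$.

Let $P_g$ project onto the $h$-coordinates $(K,W)$ with $g\notin W$. For a function $Y$ on $\Omega$ and a signed measure $\nu$, write $Y(\nu)=\sum_g\nu(g)Y(g)$. Thus
$$\|P_gx(\nu)\|^2=\lambda^{-1}\mathbb E_K\sum_{W\not\ni g}\nu(W)^2,$$
where $W$ ranges over the classes $[\cdot]_K$. Summing over all classes gives $\|h(\nu)\|^2$.

Fix a regular state $o$, and put $\ell=\ell(g)=|S(o,g)|$ and $\ell_j=\min\{\ell,m_j\}$. Let $d_0$ be the number of colors in $S(o,g)$, and let $d_j$ be the Hamming distance between $w_j(o)$ and $w_j(g)$. Define
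$$\Phi(g)=\langle a(o),x(o)-x(g)\rangle=d_0+\frac2k\sum_{j=1}^kjd_j.$$

**Lemma A.3.** *Each of the following is at most $C\Phi(g)$:*
$$\ell_0,\quad\frac1k\sum_{j=1}^kj\ell_j,\quad\|w_0(g)-w_0(o)\|^2,\quad\|h(g)-h(o)\|^2,\quad\frac1k\|x(g)-x(o)\|^2.$$

*Proof.* The set $S(o,g)$ either contains a cycle or is a path from a regular vertex. In both cases Lemma A.1 gives $\ell_0\le Cd_0$.

If $\ell\le2^{-12}m_j$, then $d_j\ge\ell/2$. The remaining $m_j$ with $j\geq1$ have sum at most $C\ell_0$. This proves the second bound. The third quantity equals $2d_0$, and the fourth equals $2\lambda^{-1}(1-(1-\lambda)^\ell)\le2\ell_0$. The last bound follows from $\|w_j(g)-w_j(o)\|^2=4d_j$ and $j\le k$. ∎

Call $g$ *near* if $\ell<m_0$, and *far* otherwise. A near state is reached from $o$ along a path of length $\ell$.

Let $\mathbb T$ be the set of states at distance $1,\dots,m_1$ from $o$. Together with $o$, they form a rooted tree that projects injectively to $B$. For $v\in\mathbb T$, let $v^-$ be its parent and $e_v$ the edge of $B$ between them. Let $I_v(g)$ indicate that $g$ is near and that its path from $o$ contains $v$.

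The next lemma says that every projection $P_{g_*}$ controls these indicators, up to small errors.

**Lemma A.4.** *There is a vector-valued function $\operatorname{err}$ on $\Omega$, with $\|\operatorname{err}(g)\|^2\le CQ^{-3}\ell_0$, such that for all $g_*\in\Omega$ and all signed measures $\nu$,*
$$\sum_{v\in\mathbb T}I_v(\nu)^2\le C\big(\|P_{g_*}x(\nu)\|^2+Q^{-3}\|h(\nu)\|^2+\|\operatorname{err}(\nu)\|^2\big).$$

*Proof.* Put $\pi(g)=\{v\in\mathbb T:g\sim_{e_v}v\}$, and let $(u,M)=o^{-1}g$. For $v\in\pi(g)$, (5) shows that $u_{e_v}=1$ and that $M_{e_v}$ lies in the path from $o$ to $v$. By (4), of any two members of $\pi(g)$, one is an ancestor of the other. In particular, $|\pi(g)|\le m_1$. For near $g$, $\pi(g)=\{v:I_v(g)=1\}$.

Define
$$\begin{aligned}
r_v(g)&=\Pr(g\in[v]_K\mid e_v\notin K)=(1-\lambda)^{|S(v,g)\setminus\{e_v\}|},\\
\phi_v(g)&=\Pr(g\in[v]_K\mid e_v\in K)=r_v(g)\mathbf 1\{v\in\pi(g)\},\\
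\phi_v^-(g)&=\Pr(g\in[v^-]_K\mid e_v\in K)=r_v(g)\mathbf 1\{e_v\notin S(o,g)\}.
\end{aligned}$$
Let $\operatorname{err}$ have coordinates $\chi_v=I_v-\phi_v$ and $\psi_v=r_v-\phi_v-\phi_v^-$.

The vector $\chi(g)$ is supported on $\pi(g)$, with entries bounded in absolute value by $\min\{1,\lambda\ell\}$. So $\|\chi(g)\|^2\le\lambda m_1\ell_0\le Q^{-3}\ell_0$.

The vector $\psi(g)$ vanishes for near $g$. For far $g$, it has at most $\ell$ nonzero entries, each at most $(1-\lambda)^{\ell-m_1}$. So $\|\psi(g)\|^2\le C/\lambda=CQ^{-3}\ell_0$.

By Jensen's inequality,
$$\phi_v(\nu)^2\le\lambda^{-1}\mathbb E_K\big[\mathbf 1\{e_v\in K\}\,\nu([v]_K)^2\big].$$
For fixed $K$, the classes $[v]_K$ with $e_v\in K$ are distinct, because the path between distinct $v,v'$ contains $e_v$ or $e_{v'}$. Those with $v\notin\pi(g_*)$ exclude $g_*$. Hence
$$\sum_{v\notin\pi(g_*)}\phi_v(\nu)^2\le\|P_{g_*}x(\nu)\|^2.$$

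For $v\in\pi(g_*)$ with $e_v\in K$, the classes $[v^-]_K$ exclude $g_*$. They are distinct because $\pi(g_*)$ lies on one branch. So likewise
$$\sum_{v\in\pi(g_*)}\phi^-_v(\nu)^2\le\|P_{g_*}x(\nu)\|^2.$$

Jensen's inequality also gives $r_v(\nu)^2\le2\lambda\|h(\nu)\|^2$, which we sum over the at most $m_1$ members of $\pi(g_*)$. To finish, write $I_v=\phi_v+\chi_v$ off $\pi(g_*)$, and $I_v=r_v-\phi_v^--\psi_v+\chi_v$ on it. ∎

### Step 4: The common loss

Define
$$\mathcal R(y)=\frac{\|y\|^2}k+\max_{g\in\Omega}\big(\|y\|^2-\Lambda\|P_gy\|^2\big)_+.$$
For $y\in\Theta$, let
$$U(y)=\sup\ \mathbb E\sum_{t\ge1}\mathcal R(x(\nu_t)),\qquad\nu_t=\mu_t-\mu_{t-1}.$$
The supremum is over finite martingales $(\mu_t)$ of probability measures on $\Omega$. They start at a deterministic $\mu_0$ with $x(\mu_0)=y$, have at most two outcomes per step, and end at a point mass. Note that $U$ does not depend on $o$.

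**Lemma A.5.** *There is an absolute constant $C_0\geq1$ such that, for every regular $o$ and every $y\in\Theta$,*
$$0\le U(y)\le C_0\big(\langle a(o),x(o)-y\rangle+k^2Q^{27}\big).$$

*Proof.* Fix a martingale, with filtration $\mathcal F_t$ and terminal state $g$. For every vector-valued $Y$ and constant $Y_0$, orthogonality of increments gives
$$\mathbb E\sum_t\|Y(\nu_t)\|^2\le\mathbb E\|Y(g)-Y_0\|^2.\tag{6}$$

We may assume $|I_v(\nu_t)|\le\tau$ for all $v,t$. To arrange this, replace each step by a nearest-neighbor martingale on a fine finite grid of its segment, stopped at the endpoints. Since $\mathcal R(sy)=s^2\mathcal R(y)$, the expected reward is unchanged. The new martingale is bounded and has finite expected duration.

Let $t_v$ be the first time at which $I_v(\mu_t)\ge\tau$. Let $\mathcal T_j$ consist of the $v\in\mathbb T$ of depth at most $m_j$ with $t_v<\infty$. The indicators decrease along branches, so $\mathcal T_j\cup\{o\}$ is a subtree.

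Let $V_{j,i}$ be the set of $v\in\mathbb T$ of depth at most $m_j$ with $\operatorname{col}(e_v)\equiv i\pmod{m_j}$. Put
$$A_{j,i}=\tau|\mathcal T_j\cap V_{j,i}|,\qquad A_j=\tau|\mathcal T_j|,\qquad\varphi(s)=\min\{s,s^2\},$$
$$\mathcal E_j=\mathbb E\sum_t\Big(\|w_j(\nu_t)\|^2-\frac{16}\tau\sum_{v\in\mathbb T}I_v(\nu_t)^2\Big)_+.$$

**(i) Size of the subtree.** Let $n_t$ count the $v$ of depth at most $m_j$ with $t_v=t$ and $I_v(g)=1$. Put $G_t=\sum_{s=0}^t\mathbb E[n_s\mid\mathcal F_s]$. Then $\sum_tn_t\le\ell_j$ and $A_j\le G_\infty$. Also, by Garsia's standard argument,
$$\mathbb EG_\infty^2\le2\,\mathbb E\sum_tG_tn_t\le2\,\mathbb E[G_\infty\ell_j].$$
Therefore
$$\mathbb EA_j\le\mathbb E\ell_j,\qquad\mathbb EA_j^2\le4\,\mathbb E\ell_j^2.\tag{7}$$

**(ii) One coordinate.** Define
$$\bar w_{j,i}=w_{j,i}(o)+2\sum_{v\in V_{j,i}}w_{j,i}(v)I_v.$$
For near $g$, this is $w_{j,i}$ evaluated after the first $\ell_j$ edges of its path. For far $g$, it is $w_{j,i}(o)$. So it takes values $\pm1$, and equals $w_{j,i}$ when $\ell\le m_j$.

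Fix $j,i$, write $A=A_{j,i}$, and consider the martingale
$$Y_t=\sum_{v\in V_{j,i},\ t_v>0}w_{j,i}(v)\,I_v(\mu_{t\wedge t_v}).$$
A summand ends at zero if $t_v=\infty$, and has absolute value at most $2\tau$ otherwise. Thus $|Y_t|\le2\,\mathbb E[A\mid\mathcal F_t]$.

Let $\omega$ be the first time at which $\mathbb E[A\mid\mathcal F_t]>1$. For $1\le t<\omega$, at most $1/\tau$ vertices of $V_{j,i}$ have $t_v<t$. By Cauchy–Schwarz,
$$\bar w_{j,i}(\nu_t)^2\le8(Y_t-Y_{t-1})^2+\frac8\tau\sum_{v\in V_{j,i}}I_v(\nu_t)^2.$$

Let $\mathsf H(s)=s^2$ for $|s|\le2$, and $\mathsf H(s)=4|s|-4$ otherwise. This function is convex, and $|Y_t|\le2$ before $\omega$. So
$$\mathbb E\sum_{1\le t<\omega}(Y_t-Y_{t-1})^2\le\mathbb E\,\mathsf H(Y_\infty)\le\mathbb E\,\mathsf H(2A)\le8\,\mathbb E\varphi(A).$$

Jensen's inequality at time $\omega$ gives $4\Pr(\omega<\infty)\le\mathbb E\,\mathsf H(2A)$. Since $|\bar w_{j,i}|\le1$, its squared increments at times $t\ge\omega$ have expected sum at most $5\Pr(\omega<\infty)$.

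Now sum over $i$, use $\|w_j(\nu)\|^2\le2\|\bar w_j(\nu)\|^2+2\|(w_j-\bar w_j)(\nu)\|^2$, and apply (6) to the last term. This gives
$$\mathcal E_j\le8m_j\Pr(\ell>m_j)+C\sum_i\mathbb E\varphi(A_{j,i}).\tag{8}$$

**(iii) All blocks together.** Fix $J\ge1$ and a realization. The indices $j\ge J$ with $m_j\le A_J$ have $\sum m_j\le2A_J$. For each of them,
$$\sum_i\varphi(A_{j,i})\le A_j\le m_j+A_j^2/m_j.$$

The other indices, if any, form an interval $[J,J']$. For these, define $\xi_j(i)=\min\{1,A_{j,\,i\bmod m_j}\}$ on $\mathbb Z_{m_1}$, and let $X=\sum_{j=J}^{J'}\xi_j$. The average of $\xi_j$ is at most $A_J/m_j<4^{j-J'}$. Telescoping, with $2^\xi-1\le\xi$ on $[0,1]$, gives
$$2^X\le1+\sum_{j=J}^{J'}2^{J'-j}\xi_j.$$
So $2^X$ has average at most $3$. Lemma A.1(b) yields
$$\sum_{j=J}^{J'}\sum_i\varphi(A_{j,i})\le\tau\sum_{v\in\mathcal T_J}X(\operatorname{col}(e_v)\bmod m_1)\le6A_J+6\tau km_1.$$

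We also have $m_j\mathbf 1\{\ell>m_j\}\le\ell_j^2/m_j$, and $\sum_{j\ge J}\ell_j^2/m_j\le C\ell_J$ by geometric summation. With (7) and (8),
$$\sum_{j\ge J}\mathcal E_j\le C\,\mathbb E\ell_J+CkQ^{27}.$$
Multiply by $(2J-1)/k$ and sum over $J$. By Lemma A.3,
$$\frac1k\sum_jj^2\mathcal E_j\le C\,\mathbb E\Phi(g)+Ck^2Q^{27}.\tag{9}$$

**(iv) Conclusion.** For large $k$, $Ck^2/\tau\le\Lambda=Q^3$. Since Lemma A.4 holds for every $g_*$,
$$\begin{aligned}\mathcal R(x(\nu))\le{}&\frac{\|x(\nu)\|^2}k+\|w_0(\nu)\|^2+2\|h(\nu)\|^2+Q^3\|\operatorname{err}(\nu)\|^2\\&+\frac1k\sum_jj^2\Big(\|w_j(\nu)\|^2-\frac{16}\tau\sum_vI_v(\nu)^2\Big)_+.\end{aligned}$$
Sum over the increments and take expectations. By (6) and Lemmas A.3–A.4, the first four terms contribute at most $C\,\mathbb E\Phi(g)$. The last is bounded by (9). Finally, $\mathbb E\Phi(g)=\langle a(o),x(o)-y\rangle$. ∎

Joining two martingales by an initial step gives, for $0\le s\le1$,
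$$U(sy+(1-s)y')\ge sU(y)+(1-s)U(y')+s(1-s)\mathcal R(y-y').$$
Hence $-U-q$ is convex on $\Theta$ for every quadratic form $q\le\mathcal R$. Define on $\mathbb R^p$
$$F_0(y)=\inf_{y'\in\Theta}\{-U(y')+m_0\|y-y'\|^2\}.$$

Take $q=q_+-q_-$, with $(q_+,q_-)$ equal to either $(\|y\|^2/k,\,0)$ or $((1+1/k)\|y\|^2,\,\Lambda\|P_gy\|^2)$. Since $m_0\ge2+2\Lambda$, the quadratic form
$$m_0\|y-y'\|^2+q_+(y')-\tfrac12q_+(y)+2q_-(y)-q_-(y')$$
is nonnegative, and therefore jointly convex. Add $-U(y')-q(y')$ and minimize over $y'$. We obtain that, for every $g$,
$$F_0-\frac{\|y\|^2}{2k}\quad\text{and}\quad F_0-\frac{1+1/k}2\|y\|^2+2\Lambda\|P_gy\|^2\quad\text{are convex.}\tag{10}$$

We have $F_0(x(o))\le0$, and $m_0\|v\|^2-C_0\langle a(o),v\rangle\ge-C_0^2$ for all $v$. So Lemma A.5 gives, for regular $o$ and $y\in\Theta$,
$$F_0(y)-F_0(x(o))-C_0\langle a(o),y-x(o)\rangle\ge-Ck^2Q^{27}.\tag{11}$$

Near $\Theta$, $F_0$ is $Cm_0R$-Lipschitz. Convolve it with a smooth kernel of sufficiently small support. This makes it smooth and preserves (10), (11) and the Lipschitz bound.

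### Step 5: Curvature from the records

For $W\subseteq\Omega$, let $P^W$ project onto the $h$-coordinates $(K,W')$ with $W'\cap W=\emptyset$. Put $\rho=2\Lambda/\sqrt\lambda=2Q^{19}$.

Call a coordinate $(K,W')$ *uncovered at $o$* if $o\notin W'$ and $W'$ is disjoint from fewer than $\rho$ of the classes $[o]_{E_i}$. Let $\bar P_o$ project onto the uncovered coordinates. Comparing coordinate by coordinate,
$$q_o(y):=\sqrt\lambda\sum_i\|P^{[o]_{E_i}}y\|^2+2\Lambda\|\bar P_oy\|^2\ge2\Lambda\|P_oy\|^2,\qquad q_o(x(o))=0.\tag{12}$$

**Lemma A.6.** *For regular $o$ and $y\in\Theta$, $\|\bar P_oy\|^2\le4\rho+1$.*

*Proof.* By convexity, take $y=x(g)$. Let $(u,M)=o^{-1}g$, and let $E'$ consist of the $e\in S(o,g)$ whose row $M_e$ has fewer than $\rho$ colors.

Suppose $(K,[g]_K)$ is uncovered. Then $K$ contains some $e\in S(o,g)$, and Lemma A.2(i) forces $e\in E'$. Thus
$$\|\bar P_ox(g)\|^2\le\lambda^{-1}\Pr(K\cap E'\ne\emptyset)\le|E'|.$$

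For $e\in E'$, the row $M_e$ contains no cycle, since $\rho<m_0/16$. If $u_e=0$, then (4) would make the row empty, contradicting $e\in S(o,g)$. So $u_e=1$, and $M_e$ is a path from the endpoint of $o$. By Lemma A.1(a), its length is less than $2\rho$.

For distinct $e,f\in E'$, (4) gives $f\in M_e$ or $e\in M_f$. Hence $\binom{|E'|}2\le2\rho|E'|$. ∎

### Step 6: The datasets and the random walk

Let $a_+(g)$ be the part of $a(g)$ in the $k$ sign blocks. Crossing an edge changes $a_+$ by a vector of norm $2$, determined by a color and $k$ signs. Let $\mathcal S$ contain one vector from each resulting pair $\pm s$. Then $|\mathcal S|\le2^km_0$.

Consider pairs $(g,\mathbf n)$ with counters $\mathbf n\in\{0,\dots,Q^{29}\}^{\mathcal S}$. A Markov chain moves $g$ to a uniform neighbor, and changes $\mathbf n_s$ by $\pm1$ when $a_+$ changes by $\pm s$. It rejects moves that take a counter out of range. The transition matrix is symmetric, and the *offset* $a_+(g)-\sum_s\mathbf n_ss$ is conserved.

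Start uniformly and run for $t_*=2^{-12}Q^{28}$ steps. Let $\mathcal B$ be the event that no move is rejected, both end states are regular, and their distance is at least $t_*/6$.

Each step is rejected with probability at most $Q^{-29}$. Simple random walk on the 3-regular tree has speed $1/3$, and $t_*<m_0$. Thus $\Pr(\mathcal B)\ge4/5-o(1)$. Fix an offset $a_*$ conditional on which $\Pr(\mathcal B)\ge1/2$. The chain restricted to this offset is still stationary and reversible.

Define the losses by
$$f(y;z)=F_0(y)-\frac\alpha2\|y\|^2-C_0\langle a_*,y\rangle+n\,\beta_z(y),$$
with four kinds of record:

| Record $z$ | $\beta_z(y)$ |
|---|---|
| class $(i,W)$, where $W=[g]_{E_i}$ for some $g$ | $-C_0\langle\mathbf e_{(i,W)},y\rangle+\sqrt\lambda\,\Vert P^Wy\Vert^2$ |
| counter $s\in\mathcal S$ | $-C_0\langle s,y\rangle$ |
| repair, for a regular state $o$ | $(2\Lambda/D)\Vert\bar P_oy\Vert^2$ |
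| blank | $0$ |

**The losses are admissible.** They are convex by (10), since $\alpha\le1/k$.

On $\Theta$, the $h$-part has norm at most $\lambda^{-1/2}$, so $\|\nabla\beta_z\|\le C_0+2$ for class records. For counter records the norm is $2C_0$. By Lemma A.6, for repair records it is at most $4\Lambda\sqrt{4\rho+1}/D=O(Q^{-1/2})$. The common part of the losses has gradient norm $O(m_0R+|\mathcal S|Q^{29})=O(Q^{64.5})$, which is at most $n$.

So $L=C_1n$ bounds both the gradients and their differences. Since $0\preceq\nabla^2\beta_z\preceq I$, we may take $H=n$, which gives $\kappa\le Q^{18}$.

**The datasets.** The dataset $Z(g,\mathbf n)$ begins with the $m_0$ class records $(i,[g]_{E_i})$. For each $s\in\mathcal S$, it has $Q^{29}$ slots, of which the first $\mathbf n_s$ hold $s$ and the others are blank. All remaining slots are blank. There are at least $D$ of these because $n\ge Q^{65}$. A step of the chain changes at most two records.

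For regular $g$, obtain $Z^+(g,\mathbf n)$ by filling $D$ remaining slots with the repair record for $g$. Its objective is
$$F_{Z^+}(y)=F_0(y)-C_0\langle a(g),y\rangle+q_g(y).$$
By (10) and (12), $Z^+\in\mathcal G_1$. By (11) and (12), $x(g)$ minimizes this objective to within $Ck^2Q^{27}$. Strong convexity gives $\|\hat\theta(Z^+)-x(g)\|\le CkQ^{13.5}$.

An estimator as in the theorem, with sensitivity $\Delta$, therefore satisfies
$$\|\tilde\theta(Z(g,\mathbf n))-x(g)\|\le D\Delta+CkQ^{13.5}\qquad\text{for regular }g.\tag{13}$$

**Comparing displacements.** Let $g_t$ and $Z_t$ be the state and dataset at time $t$. Diagonalize the transition matrix and use $1-\xi^t\le t(1-\xi)$ for $\xi\in[-1,1]$. This gives
$$\mathbb E\|\tilde\theta(Z_{t_*})-\tilde\theta(Z_0)\|^2\le t_*\,\mathbb E\|\tilde\theta(Z_1)-\tilde\theta(Z_0)\|^2\le4t_*\Delta^2.$$
On some trajectory in $\mathcal B$, the estimator thus moves by at most $\sqrt{8t_*}\,\Delta$.

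The end states of that trajectory are joined by a path of length between $t_*/6$ and $t_*=2^{-12}m_k$. By Lemma A.1(a), they differ in at least $t_*/12$ coordinates of every sign block. Hence
$$\|x(g_{t_*})-x(g_0)\|^2\ge\frac4k\sum_{j=1}^kj^2\,\frac{t_*}{12}\ge\frac{k^2t_*}9.$$
Together with (13),
$$\frac k3\sqrt{t_*}\le\big(\sqrt{8t_*}+2D\big)\Delta+CkQ^{13.5}.$$
Since $\sqrt{t_*}=Q^{14}/64$ and $D=Q^{13}$, it follows that $\Delta\ge k/10$ for large $k$. ∎

## A.4. Proof of Theorem 4.2

**Upper bound.** If $\alpha>0$, then $\hat\theta$ itself is decoupled, with sensitivity at most $L/(n\alpha)$. Algorithm 1 has sensitivity $O(L\log(2+N)/(nc))$. The smaller of these bounds has the stated order.

**Lower bound.** Put $k=\lfloor\min\{c/\alpha,\frac1{65}\log_4N\}\rfloor$, with $c/0=\infty$.

If $k<k_0$, then $c/\alpha$ or $N$ is bounded by an absolute constant. The claimed rate is then $O(\eta)$, and the example in Section 2 suffices.

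Otherwise, apply Theorem 4.1 with ridge parameter $\alpha/c$. Replace $\Theta$ by $s\Theta$ and $f(\theta;z)$ by $cs^2f(\theta/s;z)$, where $s=L/(C_1nc)$. This produces the prescribed $\alpha,c,L$, preserves $HR/L$, and multiplies sensitivities by $s$. Thus
$$\Delta^*\ge\frac{kL}{10C_1nc}\gtrsim\frac Ln\min\Big\{\frac1\alpha,\frac{\log(2+N)}c\Big\}.$$

Finally, if $\alpha=0$, then $N<(4Q)^{65}$. Before rescaling, the tolerance $N^{1/5}\eta$ is at most $C_1(4Q)^{13}\le Q^{13.5}$ for large $N$, so Theorem 4.1 still applies. ∎
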